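# Strong laws for weighted sums of φ-mixing random variables with no mixing rate, with sharp weight conditions for moments of order in [1, 2)

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove strong laws for weighted sums of centered, identically distributed φ-mixing random variables, assuming neither stationarity nor a mixing rate. For a single sequence of weights, we determine exactly when the strong law holds for all such variables with a finite moment of order $p\in[1,2)$. For triangular arrays and a finite moment of order $\beta\ge1$, we replace the usual Cesàro condition by a logarithmic bound on the ordered entries of each row. When $\beta\ge2$, a bound on the sum of squares is also assumed. The logarithmic bound is necessary, already for independent variables, if the law is to survive rearrangement of the array. The results contain the two main theorems of Hu, Chen and Sung (2017) and answer their question about φ-mixing. They are applied to errors-in-variables regression.

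**Keywords** Strong law of large numbers · Weighted sum · φ-Mixing · Decreasing rearrangement · Errors-in-variables model

**Mathematics Subject Classification** 60F15 · 62J05

## 1 Introduction

Many linear statistics are weighted sums of identically distributed random variables $X_1,X_2,\dots$ with $EX_1=0$. Their strong consistency rests on a weighted form of Kolmogorov's law. For a triangular array of weights this reads

$$n^{-1}\sum_{k=1}^n a_{nk}X_k\to0\quad\text{a.s.},\tag{1.1}$$

and for a single sequence of weights it reads

$$n^{-1}\sum_{k=1}^n a_kX_k\to0\quad\text{a.s.}\tag{1.2}$$

Let $1<\alpha\le\infty$ and $1/\alpha+1/\beta=1$. For independent variables, Cuzick (1995) proved (1.1) when $E|X_1|^\beta<\infty$ and

$$\sup_{n\ge1}n^{-1}\sum_{k=1}^n|a_{nk}|^\alpha<\infty.\tag{1.3}$$

For $\alpha=\infty$ this means that the weights are bounded, a case due to Choi and Sung (1987). Bai and Cheng (2000) obtained a Marcinkiewicz–Zygmund version. Thrum (1987) and Li et al. (1995) gave conditions involving the sum of squares of a row.

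Baxter et al. (2004) showed that a first moment suffices for (1.2) if the sequence $\{a_k\}$ satisfies (1.3). Criteria in terms of a counting function of the weights go back to Jamison et al. (1965), and were developed by Chen et al. (1996) and Cohen and Lin (2009).

We consider the following kind of dependence.

**Definition 1.1** Let $\mathcal F_m^n=\sigma(X_k:m\le k\le n)$ and

$$\varphi(n)=\sup_{m\ge1}\sup\{|P(B\mid A)-P(B)|:A\in\mathcal F_1^m,\ P(A)>0,\ B\in\mathcal F_{m+n}^\infty\}.$$

The sequence is *φ-mixing* if $\varphi(n)\to0$.

Hu, Chen and Sung (2017) extended the theorems of Baxter et al. and Cuzick to the smaller class of ψ-mixing sequences, with no mixing rate. They left open whether (1.1) and (1.2) hold for φ-mixing sequences with no rate.

Huang et al. (2014) had proved the Bai–Cheng law under $\sum\varphi^{1/2}(n)<\infty$. Following Wu et al. (2018), Yi et al. (2020) derived that law, for finite exponents, from a generalized Rosenthal inequality. Shao (1988) gives an inequality of this kind for φ-mixing sequences with no rate, so we claim no novelty for (1.1) under (1.3) with $\alpha<\infty$. Our aim is to cover all cases of the question and to find the true range of admissible weights.

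The first theorem concerns sequences of weights. Its main content is that φ-mixing imposes no restriction beyond those present under independence.

**Theorem 1.1** *Let $1\le p<2$, let $\{a_n\}$ be real, and let $0<b_n\uparrow\infty$. Put $\Lambda(t)=\{k:t|a_k|>b_k\}$. The following are equivalent.*

(i) *$\sup_{t>0}t^{-p}\#\Lambda(t)<\infty$ and, in the case $p=1$,*
$$\sup_{n\ge1}\sup_{t>0}b_n^{-1}\Big|\sum_{k\le n,\ k\in\Lambda(t)}a_k\Big|<\infty.$$

(ii) *$b_n^{-1}\sum_{k=1}^na_kX_k\to0$ a.s. for every identically distributed φ-mixing sequence with $EX_1=0$ and $E|X_1|^p<\infty$.*

(iii) *The same holds for every i.i.d. sequence with these moments.*

Suppose that $\{a_k\}$ satisfies (1.3) with $1<\alpha<\infty$, and take $b_n=n$. For $t\ge1$, summation by parts gives $\#\Lambda(t)\le t+\sum_{k>t}(t|a_k|/k)^\alpha=O(t)$, while $\Lambda(t)$ is empty for small $t$. Also $\sum_{k\le n}|a_k|=O(n)$. Thus (i) holds with $p=1$, and (1.2) follows.

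For arrays, let $a_{n1}^*\ge\dots\ge a_{nn}^*$ be the numbers $|a_{n1}|,\dots,|a_{nn}|$ in decreasing order.

**Theorem 1.2** *Let $1<\alpha\le\infty$ and $1/\alpha+1/\beta=1$. Suppose that, for some $K$,*

$$a_{nk}^*\le K\left(\frac{n\log(en/k)}{\log(en)}\right)^{1/\alpha},\qquad 1\le k\le n.\tag{1.4}$$

*If $\beta\ge2$, suppose also that*

$$\sum_{k=1}^na_{nk}^2=O(n^{2-\delta})\quad\text{for some }\delta>0.\tag{1.5}$$

*Then (1.1) holds for every identically distributed φ-mixing sequence with $EX_1=0$ and $E|X_1|^\beta<\infty$.*

Call $\{a'_{nk}\}$ a *rearrangement* of $\{a_{nk}\}$ if, for each $n$, its $n$-th row is obtained from some row $m\in[n/2,n]$ of $\{a_{nk}\}$ by appending zeros, permuting entries and changing signs. Each of (1.3), (1.4) and (1.5) is inherited by rearrangements. No sufficient condition with this property can allow more than (1.4).

**Theorem 1.3** *Let $\alpha,\beta$ be as above. If (1.4) fails for every $K$, then (1.1) fails for some rearrangement of $\{a_{nk}\}$ and some symmetric i.i.d. sequence with $E|X_1|^\beta<\infty$.*

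For $1\le\beta<2$, therefore, (1.4) is necessary and sufficient for all rearrangements to obey the strong law. For $1<\beta<2$, we know of no earlier form of this characterization even under independence.

*Remark 1.1* Let $\alpha<\infty$. Then (1.4) holds whenever, for some $s>0$ and $\tau\in(0,1]$,

$$\max_k|a_{nk}|=O(n^{1/\alpha}),\qquad\sum_{k=1}^n|n^{-1/\alpha}a_{nk}|^s=O(n^{1-\tau}).\tag{1.6}$$

Indeed, $\log(en/k)/\log(en)\ge\tau/2$ for $k\le n^{1-\tau/2}$, and $n^{-1/\alpha}a_{nk}^*=O(n^{-\tau/(2s)})$ for larger $k$. This gives the following comparisons.

* Condition (1.3) implies (1.6) with $s=\alpha$, and it implies (1.5). It forces $a_{nk}^*=O((n/k)^{1/\alpha})$, whereas (1.4) allows $n^{1-\tau}$ entries of order $n^{1/\alpha}$.
* The Bai–Cheng weights are $a_{nk}=n^{1-1/p}c_{nk}$, where $\sum_k|c_{nk}|^\gamma=O(n)$, $0<\gamma<\infty$, $1\le p<2$ and $1/\gamma+1/\beta=1/p$. They satisfy (1.5), and (1.6) with $s=\gamma$.
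* It is enough that $\sum_k|a_{nk}|=O(n)$ and $\max_k|a_{nk}|=O(n^{1/\alpha})$.
* For $\beta\ge2$, it is enough that (1.5) holds and $\max_k|a_{nk}|=O(n^{1/\alpha})$.

Condition (1.4) also goes beyond (1.6). For example, let $1<\beta<2$ and $\sum_k\exp(|c_{nk}|^\alpha)=O(n)$. Then the variables of Theorem 1.2 satisfy
$$\sum_{k=1}^n c_{nk}X_k=o\big(n^{1/\beta}(\log n)^{1/\alpha}\big)\quad\text{a.s.}$$

The difficulty in Theorem 1.2 is that φ-mixing allows rare large values to cluster, which defeats a direct union bound over the rows. We colour the indices so that each colour class obeys the product bounds of an independent sequence, and then apply the union bound within the classes (Lemma 2.3).

Section 2 contains the proofs and Section 3 the applications. Throughout, $C$ and $c$ are positive constants that may change between occurrences, $I(A)$ is the indicator of $A$, and $\#B$ is the cardinality of $B$.

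## 2 Lemmas and Proofs

Write $\mathcal F_t=\mathcal F_1^t$, with $\mathcal F_0$ trivial. By Definition 1.1,

$$P(B\mid\mathcal F_t)\le P(B)+\varphi(1)\quad\text{a.s.},\qquad B\in\mathcal F_{t+1}^\infty.\tag{2.1}$$

Two elementary devices will be used repeatedly.

*Residue classes.* For $1\le i\le m$, the sequence $\{X_kI(k\equiv i\bmod m)\}_{k\ge1}$ has first mixing coefficient at most $\varphi(m)$. Hence a φ-mixing sequence is a finite sum of sequences with $\varphi(1)$ as small as we wish.

*Splitting.* If $0\le m_k\le b$, a finite interval of integers splits into at most $1+2\sum m_k/b$ intervals, on each of which the sum of the $m_k$ is at most $b$. To see this, take maximal intervals from left to right. Any two neighbours have total sum greater than $b$.

In the next two lemmas, $\{X_k\}$ is any sequence and $Y_k$ is an integrable function of $X_k$. For an integer interval $J=(t,n]$, put
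$$S_J=\sum_{k\in J}Y_k,\qquad M_J=\max_{l\in J}|S_{(t,l]}|.$$
Call $J$ *$b$-small* if $E|S_{J'}|\le b$ for every subinterval $J'$ of $J$. The first lemma uses the arguments of Ottaviani and Hoffmann-Jørgensen, whose use under φ-mixing is classical (see Peligrad 1985).

**Lemma 2.1** *Let $\varphi(1)\le1/8$, $b>0$ and $J=(t,n]$.*

(a) *If $J$ is $b$-small, then $P(M_J>x)\le3b/x$ for $x\ge16b$.*

(b) *If $|Y_k|\le b$ and $J$ splits into $g$ intervals that are $b$-small, then $E(2^{M_J/(17b)}\mid\mathcal F_t)\le6^g$.*

(c) *If $0\le Y_k\le b$ and $\mu=ES_J$, then $E(S_J\mid\mathcal F_t)\le44(b+2\mu)$. If also $\mu\le b$, then $E(S_J^s\mid\mathcal F_t)\le C_sb^s$ for every $s\ge1$.*

*Proof* Let $J$ be $b$-small and $x\ge16b$. By (2.1) and Markov's inequality, $P(|S_{(l,n]}|>x/2\mid\mathcal F_l)\le1/4$ for $t\le l\le n$. Decomposing according to the first $l$ with $|S_{(t,l]}|>x$ gives

$$\tfrac34P(M_J>x\mid\mathcal F_t)\le P(|S_J|>x/2\mid\mathcal F_t)\le\tfrac14.\tag{2.2}$$

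Taking expectations in the first inequality proves (a).

For (b) with $g=1$, let $\tau_0=t$, and let $\tau_{i+1}$ be the first $l\in(\tau_i,n]$ with $|S_{(\tau_i,l]}|>16b$, if there is one. Let $\nu$ be the number of times $\tau_1,\tau_2,\dots$ that exist. Applying (2.2) to subintervals gives $P(\nu\ge i\mid\mathcal F_t)\le3^{-i}$. Since $M_J\le17b(\nu+1)$, the conditional expectation in (b) is at most $\sum_{i\ge0}2^{i+1}3^{-i}=6$. For general $g$, bound $M_J$ by the sum of the $g$ maxima and condition successively.

For (c), splitting allows $g\le1+2\mu/b$ in (b). The first assertion follows from Jensen's inequality and $17\log_26<44$. The second follows from (b) with $g=1$. □

The next lemma gives a bound of the type of von Bahr and Esseen (1965), and an exponential inequality.

**Lemma 2.2** *For $1<r<2$ there are $\varphi_r\in(0,1/8]$ and $C,c>0$, depending only on $r$, with the following property. If $\varphi(1)\le\varphi_r$ and $V=\sum_{k\in J}E|Y_k|^r$, then*

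$$E|S_J-ES_J|\le CV^{1/r}.\tag{2.3}$$

*If also $|Y_k|\le b$, then for $x>0$,*

$$P(|S_J-ES_J|>x)\le6\exp(-cx/b+4V/b^r).\tag{2.4}$$

*Proof* Ibragimov's inequality (Ibragimov 1962; see also Bradley 2005) says that the correlation of square integrable variables measurable with respect to $\mathcal F_t$ and $\mathcal F_{t+1}^\infty$ is at most $2\varphi^{1/2}(1)$. Choose $\varphi_r$ so small that the number $H$ defined by $4^H=2(1+2\varphi_r^{1/2})$ satisfies $rH<1$.

Let $U_k$ be functions of $X_k$ with $|U_k|\le1$ and $\sum_{k\in J}E|U_k|\le\mu$, where $\mu\ge1$. Split $J$ into at most $3\mu$ blocks on which $\sum E|U_k|\le1$. By Lemma 2.1(c), each block sum has variance at most $C$. For sums $S,S'$ over adjacent intervals,
$$\operatorname{Var}(S+S')\le(1+2\varphi_r^{1/2})(\operatorname{Var}S+\operatorname{Var}S').$$
By induction, a sum over at most $2^i$ consecutive blocks has variance at most $C4^{Hi}$. Therefore $E|\sum_{k\in J}(U_k-EU_k)|\le C\mu^H$.

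To prove (2.3), normalize $V=1$. Apply the last bound to $U_k=2^iY_kI(2^{-i-1}<|Y_k|\le2^{-i})$ with $\mu=2^{(i+1)r}$, for $i\ge0$. The terms $Y_kI(|Y_k|>1)$ contribute at most 2. Thus
$$E|S_J-ES_J|\le2+C\sum_{i\ge0}2^{-i}2^{(i+1)rH}\le C.$$

For (2.4), split $J$ into at most $1+2V/b^r$ intervals on which $\sum E|Y_k|^r\le b^r$. By (2.3), these are $Cb$-small for the centered variables, and we may take $C\ge2$. Now use Lemma 2.1(b) and Markov's inequality. □

*Proof of Theorem 1.1* Put $c_k=|a_k|/b_k$ and $g_n(t)=b_n^{-1}\sum_{k\le n}a_kI(c_kt>1)$. Assume for the moment only that $\#\Lambda(t)\le Ct^p$ for all $t$, and let $\{X_k\}$ be as in (ii). Then

$$\sum_kP(c_k|X_k|>1)=E\,\#\Lambda(|X_1|)<\infty.\tag{2.5}$$

Fix $r\in(p,2)$ and set $Y_k=b_k^{-1}a_kX_kI(c_k|X_k|\le1)$. Since
$$\sum_k(c_kt)^rI(c_kt\le1)\le\sum_{i\ge0}2^{-ir}\#\Lambda(2^{i+1}t)\le Ct^p,$$
we have $\sum E|Y_k|^r<\infty$.

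On each residue class of a sufficiently large modulus, (2.3) and Lemma 2.1(a) show that $\sup_{n>t}|\sum_{t<k\le n}(Y_k-EY_k)|\to0$ in probability as $t\to\infty$. Hence $\sum(Y_k-EY_k)$ converges a.s. Kronecker's lemma, (2.5) and $EX_1=0$ now give

$$b_n^{-1}\sum_{k=1}^na_kX_k+E[X_1g_n(|X_1|)]\to0\quad\text{a.s.}\tag{2.6}$$

Moreover, $g_n(t)\to0$ for each $t$, because $\Lambda(t)$ is finite.

(i)⇒(ii). We have $t|g_n(t)|\le Ct^p$. For $p=1$ this is assumed, and for $p>1$,
$$t|g_n(t)|\le\sum_kc_ktI(c_kt>1)\le\sum_{i\ge0}2^{i+1}\#\Lambda(2^{-i}t)\le Ct^p.$$
Dominated convergence and (2.6) give (ii). Clearly (ii) implies (iii).

(iii)⇒(i). For each sequence in (iii), $c_nX_n\to0$ a.s., so $E\,\#\Lambda(|X_1|)<\infty$ by the Borel–Cantelli lemma. Taking $X_1=\pm1$ shows that $c_n\to0$. Thus $\Lambda(t)$ is always finite, and is empty for small $t$.

If $t^{-p}\#\Lambda(t)$ were unbounded, there would be $1\le t_1<t_2<\cdots$ with $\#\Lambda(t_i)\ge2^it_i^p$. The symmetric law with $P(|X_1|=t_i)=2^{-i}t_i^{-p}$ and remaining mass at zero would then have $E|X_1|^p<\infty$ and $E\,\#\Lambda(|X_1|)=\infty$. So the first condition of (i) holds, and (2.6) is available.

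Let $p=1$ and suppose that $\sup_{n,t}|g_n(t)|=\infty$. For $t\le1$ we have $|g_n(t)|\le\sum_{k\in\Lambda(1)}c_k$. Hence there are $t_i\ge1$ with $\sup_{n,i}|g_n(t_i)|=\infty$. Each $g_n$ is bounded, so the uniform boundedness principle on $\ell^1$ gives $y_i\ge0$ with
$$\sum_i y_i=\tfrac12,\qquad \sup_n\Big|\sum_iy_ig_n(t_i)\Big|=\infty.$$
Let the law of $X_1$ put mass $y_i/t_i$ at $t_i$, and the remaining mass at the negative point that makes $EX_1=0$. Then $E[X_1g_n(|X_1|)]$ is unbounded, contradicting (iii) and (2.6). □

Theorem 1.2 needs one more lemma, which is the main new step. Write $|v|_{F}=(\sum_{k\in F}|v_k|^\alpha)^{1/\alpha}$, read as a maximum if $\alpha=\infty$.

**Lemma 2.3** *Let $1\le\beta<\infty$, $1/\alpha+1/\beta=1$ and $0<\sigma\le1$. Let $Z_1,\dots,Z_N$ take finitely many values in $[0,\sigma]$, with $\varphi(1)\le1/8$ and $\sum EZ_k^\beta\le\eta\le1$. There are a random family $\mathcal I$ of subsets of $\{1,\dots,N\}$, closed under taking subsets, and a random variable $R\ge0$ with the following properties.*

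(a) *For all nonnegative functions $f_k$,*
$$E\sum_{F\in\mathcal I}\prod_{k\in F}f_k(Z_k)\le\exp\Big(132\sum_{k=1}^NEf_k(Z_k)\Big).$$

(b) *Almost surely, for all $v\in[0,\infty)^N$ simultaneously,*
$$\sum_{k=1}^Nv_kZ_k\le(C\eta^{1/\beta}+R)\max_{F\in\mathcal I}|v|_F.$$

(c) *$ER^s\le C_s\sigma^{s/(4\beta)}$ for all $s\ge2$.*

*Here $C$ depends only on $\beta$, and $C_s$ only on $\beta$ and $s$.*

*Proof* In this proof $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$.

*Step 1: few future values are favoured by the past.* For an atom $A$ of $\mathcal F_t$ of positive probability and $k>t$, let
$$G_k(A)=\{z:P(Z_k=z\mid A)>132\,P(Z_k=z)\}.$$
Put $\mu=\sum_{k>t}P(Z_k\in G_k(A))$. With $A$ fixed, apply Lemma 2.1(c) to the indicators $I(Z_k\in G_k(A))$. This gives
$$132\mu\le\sum_{k>t}P(Z_k\in G_k(A)\mid A)\le44(1+2\mu),$$
so $\mu\le1$. Define $D_{t,k}=\bigcup_A(A\cap\{Z_k\in G_k(A)\})\in\mathcal F_k$. The second part of Lemma 2.1(c), used on each atom, yields

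$$E\Big[\Big(\sum_{k>t}I(D_{t,k})\Big)^s\Bigm|\mathcal F_t\Big]\le C_s,\qquad s\ge1.\tag{2.7}$$

By the definition of $G_k(A)$, for $f\ge0$,

$$E[f(Z_k)I(D_{t,k}^c)\mid\mathcal F_t]\le132\,Ef(Z_k).\tag{2.8}$$

*Step 2: the family $\mathcal I$.* Put $\lambda=\sigma^{1/2}$, so that $Z_k^\beta\le\lambda$. Split $(0,N]$ into blocks $J_l=(t_{l-1},t_l]$, $1\le l\le g$, with
$$\sum_{k\in J_l}EZ_k^\beta\le\lambda,\qquad g\le1+2\eta/\lambda\le3/\lambda.$$
For $k\in J_l$, write $t(k)=t_{l-1}$. Let $\mathcal I$ consist of the sets $F$ such that $D_{\max(i,t(k)),k}$ fails for all $i<k$ in $F$. This family is closed under taking subsets and contains all singletons.

Fix $F$ whose two largest elements are $i<k$, and put $t=\max(i,t(k))$. The event $\{F\in\mathcal I\}$ is contained in $\{F\setminus\{k\}\in\mathcal I\}\cap D_{t,k}^c$, and the first of these two events belongs to $\mathcal F_i\subset\mathcal F_t$. By (2.8) and induction on $\#F$,
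$$E\Big[I(F\in\mathcal I)\prod_{k\in F}f_k(Z_k)\Big]\le\prod_{k\in F}132\,Ef_k(Z_k).$$
Summing over $F$ proves (a).

*Step 3: greedy colouring.* Discard $k$ if $D_{t(k),k}$ occurs, and let $T$ be the number of discarded indices. For $k\in J_l$, put $d_k=\sum_{k<k'\le t_l}I(D_{k,k'})$.

Colour the retained indices from right to left. Give $k$ the least positive integer $\kappa_k$ that is not the colour of a retained $k'>k$ in the same block for which $D_{k,k'}$ occurs. Then $\kappa_k\le1+d_k$.

Each colour class belongs to $\mathcal I$. Indeed, let $i<k$ have the same colour. If they lie in one block, $D_{i,k}$ fails by the colouring rule. Otherwise $i\le t(k)$, and $D_{t(k),k}$ fails because $k$ was retained.

Put $\Gamma=\max_{F\in\mathcal I}|v|_F$ and $W=\sum_kZ_k^\beta(1+d_k)^\beta$. Over the retained indices, the vector $(v_k/\kappa_k)$ has $\ell^\alpha$ norm at most $\Gamma\|(1/i)_{i\ge1}\|_{\ell^\alpha}=C\Gamma$, since $\alpha>1$. The vector $(\kappa_kZ_k)$ has $\ell^\beta$ norm at most $W^{1/\beta}$. Each discarded index contributes at most $\sigma\Gamma$. By Hölder's inequality,

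$$\sum_kv_kZ_k\le(\sigma T+CW^{1/\beta})\Gamma.\tag{2.9}$$

*Step 4: moments of $T$ and $W$.* By (2.7), $\|\sigma T\|_s\le C_s\sigma g\le C_s\sigma^{1/2}$.

Let $W_l$ be the part of $W$ indexed by $J_l$, and put $S_l=\sum_{k\in J_l}Z_k^\beta$. The variable $W_l$ is $\mathcal F_{t_l}$-measurable. Conditioning its $k$-th term on $\mathcal F_k$ and using (2.7) and Lemma 2.1(c), we get
$$E(W_l\mid\mathcal F_{t_{l-1}})\le CE(S_l\mid\mathcal F_{t_{l-1}})\le C\lambda.$$
Jensen's inequality gives $W_l^{2s}\le S_l^{2s-1}\sum_{k\in J_l}Z_k^\beta(1+d_k)^{2s\beta}$. Taking square roots and applying the Cauchy–Schwarz inequality,
$$EW_l^s\le(ES_l^{2s-1})^{1/2}(C_sES_l)^{1/2}\le C_s\lambda^s.$$

Let $Q=\sum_l[W_l-E(W_l\mid\mathcal F_{t_{l-1}})]$. For martingale differences $\Delta_l$ and $s\ge2$, Burkholder's (1973) inequality gives $\|\sum\Delta_l\|_s^2\le C_s\sum\|\Delta_l\|_s^2$. Hence
$$\|Q\|_s\le C_s\lambda g^{1/2}\le C_s\sigma^{1/4}.$$
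Also $W\le C\lambda g+|Q|\le C(\eta+\lambda)+|Q|$. In view of (2.9), (b) and (c) hold with $R=\sigma T+C(\lambda+|Q|)^{1/\beta}$. □

*Proof of Theorem 1.2* Let $X$ have the law of $X_1$. We may assume that $K=1$ and $P(X\ne0)>0$. Put
$$\ell_n=\log(en),\qquad w_{nk}=a_{nk}/n,\qquad v_{nk}=n^{1/\beta}|w_{nk}|\le1.$$
Let $\omega_{nk}=\exp(\ell_nv_{nk}^\alpha/2)$ if $\beta>1$, and $\omega_{nk}=1$ if $\beta=1$. By (1.4),

$$\sum_{k=1}^n\omega_{nk}|w_{nk}|^\beta\le\frac{\ell_n^{1-\beta}}n\sum_{k=1}^n(en/k)^{1/2}\log^{\beta-1}(en/k)\le C\ell_n^{1-\beta}.\tag{2.10}$$

If $\beta<2$, fix $r\in(\beta,2)$. If $\beta\ge2$, fix $r\in(1,2)$ with $r(1+\delta)>2$. Passing to residue classes, we may assume that $\varphi(1)\le\varphi_r$ and that each $X_k$ is either zero or distributed as $X$.

Fix $\varepsilon>0$. Put $h_n=\varepsilon/\ell_n$ and $u_n=n^{1/\beta}h_n$, so that $u_n\to\infty$ and $|w_{nk}X_k|/h_n\le|X_k|/u_n$. Define
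$$Y_{nk}=w_{nk}X_kI(|w_{nk}X_k|\le h_n),\qquad L_n=\sum_{k=1}^n|w_{nk}X_k|I(|w_{nk}X_k|>h_n).$$

*Step 1: the truncated sum.* If $\beta<2$, then (2.10) and dominated convergence give
$$h_n^{-r}\sum_kE|Y_{nk}|^r\le h_n^{-\beta}\sum_k|w_{nk}|^\beta\,E\big[|X|^\beta\min(1,|X|/u_n)^{r-\beta}\big]=o(\ell_n).$$
If $\beta\ge2$, the left side is again $o(\ell_n)$, because (1.5) and Hölder's inequality give $\sum_k|w_{nk}|^r=O(n^{1-r(1+\delta)/2})$. With $c$ as in (2.4), it follows that
$$P\Big(\Big|\sum_k(Y_{nk}-EY_{nk})\Big|>3\varepsilon/c\Big)\le6\exp(-3\ell_n+o(\ell_n)),$$
which is summable. Since $EX_k=0$, (2.10) also gives
$$\Big|\sum_kEY_{nk}\Big|\le EL_n\le h_n^{1-\beta}\sum_k|w_{nk}|^\beta\,E|X|^\beta I(|X|>u_n)\to0.$$
Thus $\limsup_n|\sum_kY_{nk}|\le3\varepsilon/c$ a.s. As $\varepsilon$ is arbitrary, it remains to prove that $L_n\to0$ a.s.

*Step 2: the largest values.* For $N=2^j$, put
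$$\theta_j=NE\min(1,|X|^{2\beta}/N^2),\qquad\sigma_j=\theta_j^{1/(4\beta)},\qquad x_k=|X_k|/N^{1/\beta}.$$
Since $\sum_{j\ge1}2^j\min(1,y^24^{-j})\le Cy$ for $y\ge0$, we have $\sum_j\theta_j<\infty$. Take $j$ so large that $\theta_j\le1$. Then
$$\sum_{k\le N}P(x_k>\sigma_j)\le\theta_j\sigma_j^{-2\beta}=\theta_j^{1/2}\le1.$$
Let $\nu_k=\#\{i\in(k,N]:x_i>\sigma_j\}$. By Lemma 2.1(c), $E((1+\nu_k)^{2\beta}\mid\mathcal F_k)\le C$. The integers $\nu_k$ are distinct for distinct $k\le N$ with $x_k>\sigma_j$. Hölder's inequality therefore gives
$$E\Big(\sum_{k\le N}\min(x_k,1)I(x_k>\sigma_j)\Big)^{2\beta}\le C\sum_{k\le N}E\big[\min(x_k,1)^{2\beta}(1+\nu_k)^{2\beta}\big]\le C\theta_j.$$
So the sum in parentheses tends to zero a.s. Once it is below 1, the truncation at 1 has no effect. Hence

$$H_j:=\sum_{k\le N}x_kI(x_k>\sigma_j)\to0\quad\text{a.s.}\tag{2.11}$$

*Step 3: the intermediate values.* Put $\bar u_j=\min_{N/2<n\le N}u_n$ and $\eta_j=E|X|^\beta I(|X|>\bar u_j)$, so that $\eta_j\to0$. If $|X_k|>\bar u_j$ and $x_k\le\sigma_j$, let $Z_k$ be the largest integer power of 2 not exceeding $x_k$. Otherwise let $Z_k=0$.

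These variables take finitely many values in $[0,\sigma_j]$, and $EZ_k^\beta\le\eta_j/N$. For large $j$, Lemma 2.3 provides $\mathcal I_j$ and $R_j$. Part (c) with $s=16\beta^2$ gives $ER_j^s\le C\theta_j$, so $R_j\to0$ a.s.

Let $N/2<n\le N$, and set $v_{nk}=0$ for $k>n$. We have $|w_{nk}X_k|\le2v_{nk}x_k$. If $k$ contributes to $L_n$ and $x_k\le\sigma_j$, then $|X_k|>\bar u_j$, and hence $h_n<|w_{nk}X_k|\le4v_{nk}Z_k$. Put
$$v'_{nk}=v_{nk}I(4v_{nk}Z_k>h_n),\qquad\Gamma_n=\max_{F\in\mathcal I_j}|v'_n|_F.$$
By Lemma 2.3(b),

$$L_n\le2H_j+4\sum_kv'_{nk}Z_k\le2H_j+4(C\eta_j^{1/\beta}+R_j)\Gamma_n.\tag{2.12}$$

If $\beta=1$, then $\Gamma_n\le1$. If $\beta>1$, take $f_k(z)=\omega_{nk}I(4v_{nk}z>h_n)$. By Markov's inequality and (2.10),
$$\sum_kEf_k(Z_k)\le4^\beta h_n^{-\beta}\eta_j\sum_k\omega_{nk}|w_{nk}|^\beta=o(\ell_n).$$
Because $\mathcal I_j$ is closed under taking subsets, the maximum defining $\Gamma_n$ is attained on a subset of the support of $v'_n$. Therefore
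$$\exp(\ell_n\Gamma_n^\alpha/2)\le\sum_{F\in\mathcal I_j}\prod_{k\in F}f_k(Z_k).$$
Lemma 2.3(a) now gives $P(\Gamma_n^\alpha>6)\le\exp(-3\ell_n+o(\ell_n))$, which is summable.

In both cases $\Gamma_n$ is a.s. bounded. By (2.11) and (2.12), $L_n\to0$ a.s. □

*Proof of Theorem 1.3* Put $\rho(m,k)=\log(em)/\log(em/k)$. Since $k\log(em/k)$ increases on $[1,m]$, we have $1\le\rho(m,k)\le\min(k,\log(em))$. As (1.4) fails, there are $k_i\le m_i$, with $m_1\ge6$ and $m_{i+1}>2m_i$, such that
$$a^*_{m_ik_i}\ge2^i(m_i/\rho_i)^{1/\alpha},\qquad\rho_i=\rho(m_i,k_i).$$
Set
$$h_i=\max(1,\lfloor\rho_i/2\rfloor),\qquad p_i=2h_i/m_i,\qquad\lambda_i=m_i/(h_ia^*_{m_ik_i}).$$
Then $\rho_i/4\le h_i\le k_i$, $p_i\le1$ and $\lambda_i^\beta p_i\le2\cdot4^{\beta-1}2^{-i\beta}$.

Let $U$ be uniform on $(0,1)$ and put $V=\sup_i\lambda_iI(U\le p_i)$. Then $EV^\beta\le\sum_i\lambda_i^\beta p_i<\infty$. Take $X_l=\epsilon_lV_l$, where the $V_l$ are copies of $V$, the $\epsilon_l$ are symmetric signs, and all are independent.

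Fix $i$ and drop it from the notation. By the Paley–Zygmund inequality, a binomial variable with mean $2h\ge2$ is at least $h$ with probability at least $1/6$. So, with probability at least $1/6$, there are $h$ indices $l\le m$ with $V_l\ge\lambda$. On this event, let $B$ consist of the first $h$ of them.

For each $n\in(m,2m]$, form row $n$ by uniformly permuting row $m$, assigning random signs and appending zeros. Make these choices independently of one another and of $\{X_l\}$. Designate $k$ entries of row $m$ of largest modulus. Say that a new row *matches* if every position $l\in B$ holds a designated entry with sign $\epsilon_l$. Given all $V_l$ and $\epsilon_l$, a row matches with probability
$$2^{-h}\binom kh\Big/\binom mh\ge\Big(\frac k{2em}\Big)^h\ge\frac1{2em}.$$
The last inequality is clear for $h=1$. Otherwise $2h\le\rho$, and $(2em/k)^h\le(em/k)^{2h}\le em$. Hence some row matches with conditional probability at least $1-e^{-1/(2e)}$.

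In the first matching row, the terms indexed by $B$ sum to at least $h\lambda a_{mk}^*=m\ge n/2$. The choice of this row does not involve the signs $\epsilon_l$ with $l\notin B$. The sum of the other terms is therefore conditionally symmetric, and
$$P\Big(\max_{m<n\le2m}n^{-1}\sum_{l\le n}a'_{nl}X_l\ge\tfrac12\Big)\ge\frac{1-e^{-1/(2e)}}{12}.$$
By Fubini's theorem, some deterministic choice of these rows satisfies the same bound. Make such a choice for every $i$, and leave all other rows unchanged. For this rearrangement, (1.1) fails. □

*Remark 2.1* For independent variables, the characterization can be completed for $\beta\ge2$. All rearrangements satisfy (1.1) for all centered i.i.d. sequences with $E|X_1|^\beta<\infty$ if and only if (1.4) holds and

$$\sum_ka_{nk}^2=o(n^2/\log n).\tag{2.13}$$

For sufficiency, note that Lemma 2.2 holds with $r=2$ under independence. Condition (1.5) was used only in Step 1 of the proof of Theorem 1.2, where (2.13) is then enough.

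For necessity, (1.4) holds by Theorem 1.3. Suppose that $A_m:=\sum_kw_{mk}^2\ge c/\log m$ for infinitely many $m$. Since $\max_kw_{mk}^2=O(m^{-2/\beta})$, Hoeffding's inequality and a union bound show that, for large such $m$, there are $m$ sign changes of $(w_{mk})_k$ with pairwise squared distances at least $A_m$. Use the corresponding sign changes of row $m$ as rows $m+1,\dots,2m$, along a subsequence for which these ranges are disjoint.

Take $X_k$ standard normal. By Sudakov's minoration, the maximum of the $m$ sums $\sum_k\pm w_{mk}X_k$ has mean at least $c(A_m\log m)^{1/2}$. By Gaussian concentration, its variance is $O(A_m)$ (see Ledoux and Talagrand 1991, Chapter 3). So the maximum stays away from zero with probability tending to one, and (1.1) fails.

## 3 Applications

Consider the errors-in-variables model

$$\eta_k=\theta+\gamma x_k+\varepsilon_k,\qquad\xi_k=x_k+\delta_k,\qquad1\le k\le n,\tag{3.1}$$

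in which the $x_k$ are unknown constants and only $(\xi_k,\eta_k)$ is observed. With bars denoting averages over $k\le n$, the least-squares estimators are
$$\hat\gamma_n=\frac{\sum_k(\xi_k-\bar\xi_n)(\eta_k-\bar\eta_n)}{\sum_k(\xi_k-\bar\xi_n)^2},\qquad\hat\theta_n=\bar\eta_n-\hat\gamma_n\bar\xi_n.$$
Put
$$s_n=\sum_{k=1}^n(x_k-\bar x_n)^2,\quad q_n=s_n+nE\delta_1^2,\quad e_k=\varepsilon_k-\gamma\delta_k,\quad\Delta=E(e_1\delta_1).$$

The following criterion for the slope is due to Liu and Chen (2005) for independent errors, and to Hu et al. (2017) for ψ-mixing errors. The proofs in this section follow the decomposition used in the latter paper.

**Theorem 3.1** *Let $\{(\varepsilon_n,\delta_n)\}$ be identically distributed, φ-mixing, centered and square integrable, with $E\delta_1^2>0$. Then*
$$\hat\gamma_n-\gamma-n\Delta/q_n\to0\quad\text{a.s.}$$
*In particular, $s_n/n\to\infty$ implies $\hat\gamma_n\to\gamma$ a.s., and the converse holds if $\Delta\ne0$.*

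*Proof* The weights $a_{nk}=n(x_k-\bar x_n)/q_n$ satisfy $\sum_ka_{nk}^2=O(n)$. By Theorem 1.2 with $\alpha=\beta=2$, both $\sum_k(x_k-\bar x_n)\delta_k$ and $\sum_k(x_k-\bar x_n)e_k$ are $o(q_n)$ a.s. By Theorem 1.1, the averages of $\delta_k$, $e_k$, $\delta_k^2$ and $\delta_ke_k$ converge a.s. to their means. Hence $\sum_k(\xi_k-\bar\xi_n)^2=(1+o(1))q_n$, and

$$\hat\gamma_n-\gamma=\frac{1+o(1)}{q_n}\Big[\sum_k(x_k-\bar x_n)e_k+n(\Delta+o(1))\Big]\quad\text{a.s.}\tag{3.2}$$

Since $n/q_n$ is bounded, the assertions follow. □

**Theorem 3.2** *Under the assumptions of Theorem 3.1, suppose that, for some $\tau>0$,*

$$\frac{|\bar x_n|\max_{k\le n}|x_k-\bar x_n|}{q_n}=O(n^{-1/2}),\qquad\frac{\bar x_n^2s_n}{q_n^2}=O(n^{-\tau}).\tag{3.3}$$

*Then $n\bar x_n/q_n\to0$ implies $\hat\theta_n\to\theta$ a.s., and the converse holds if $\Delta\ne0$.*

*Proof* By Remark 1.1, Theorem 1.2 applies with $\alpha=\beta=2$ to $a_{nk}=n\bar x_n(x_k-\bar x_n)/q_n$. Thus $\bar x_nq_n^{-1}\sum_k(x_k-\bar x_n)e_k\to0$ a.s. Now
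$$\hat\theta_n-\theta=\bar e_n-(\hat\gamma_n-\gamma)(\bar x_n+\bar\delta_n),$$
and $\hat\gamma_n-\gamma=O(1)$ a.s. By (3.2),
$$\hat\theta_n-\theta=-\frac{n\bar x_n}{q_n}(\Delta+o(1))+o(1)\quad\text{a.s.},$$
which gives both assertions. □

*Remark 3.1* Theorem 3.2 of Hu et al. (2017) assumes the equivalent of $n\bar x_n^2/q_n=O(1)$. This implies (3.3) and is strictly stronger. For $x_k=\log k+(-1)^k(\log k)^{2/3}$, we have $\bar x_n\sim\log n$ and $q_n\sim n(\log n)^{4/3}$. Their assumption then fails, while (3.3) holds and $n\bar x_n/q_n\to0$.

## 4 Conclusions

For centered, identically distributed variables with a moment of order in $[1,2)$, φ-mixing with no rate admits exactly the same weight sequences as independence. The same is true of triangular arrays considered together with their rearrangements, and the admissible arrays are those satisfying (1.4).

For moments of order $\beta\ge2$, condition (1.4) remains necessary in this sense, and it is sufficient under (1.5). We have not determined whether (1.5) can be relaxed to (2.13) for all φ-mixing sequences.
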